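\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Leb}{\mathrm{Leb}}
\def\ud{\,\mathrm{d}}

\begin{document}

\title{Clustering Locally Asymptotically Self-similar Stable Processes with Unknown Number of Clusters:\\ An Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when locally asymptotically self-similar stable processes can be clustered without knowing the number of clusters. Suppose that the tangent processes have ergodic increments and that the stability indexes lie in a given set $A\subset(0,2)$. An asymptotically consistent algorithm exists if and only if no point of $A$ is the limit of a strictly decreasing sequence in $A$. Thus one exists when the stability index is known, with no assumption on rates of convergence, and none exists when the index is only known to lie in an interval. If the clusters differ in their stability indexes or Hurst functions, as distinct linear multifractional stable motions do, no prior knowledge is needed. The main tool is a dimension-free self-normalized inequality for two independent copies of a stable vector.
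\end{abstract}

\section{Introduction}

To cluster stochastic processes is to sort sample paths according to the laws that produced them. For stationary ergodic processes this can be done consistently when the number $\kappa$ of clusters is given \citep{Ryabko10a,Khaleghi16}, and \cite{PRZ19} obtained a counterpart based on covariances. \cite{PRZ18} went on to replace stationarity with local asymptotic self-similarity, asking for ergodicity only of the increments of the tangent processes. They ended with two open problems. The first is to dispense with the knowledge of $\kappa$. The second is to handle stable processes, such as linear multifractional stable motion (LMSM), which have no covariances. In this paper we treat the two problems together. There are three obstacles.
\begin{description}
\item[(1)] Without $\kappa$, one has to decide whether two paths have the same law. For independent stationary ergodic processes this is impossible in general \citep{Ryabko10b}. The usual remedy is a known bound on the mixing rates, which tells how large an empirical distance must be to be significant \citep{Ryabko10a,RyabkoMary12,Ryabko19}.
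\item[(2)] Convergence to the tangent process is a second limit without a rate, and it involves an unknown Hurst function $H(\bullet)$. The consistency theorems of \cite{PRZ18} concern increments normalized by the true $H(\bullet)$.
\item[(3)] With infinite variance, neither covariances nor the usual standard errors are available.
\end{description}
For particular multifractional models one can estimate the parameters \citep{AH15}, test hypotheses on $H(\bullet)$ \citep{MW25}, or cluster the estimated Hurst functions \citep{OS26}. Here we assume no model beyond stability, and no rate in either limit. Our results for independent paths are the following.
\begin{description}
\item[(a)] Let the stability indexes lie in a known set $A\subset(0,2)$, and let distinct clusters have distinct tangent processes. Consistent clustering with unknown $\kappa$ is possible \emph{if and only if no point of $A$ is the limit of a strictly decreasing sequence in $A$} (Theorem~\ref{thm:main}). So it is possible for $A=\{\frac32\}\cup\{\frac32-\frac1k:k\ge3\}$ and impossible for $A=\{\frac32\}\cup\{\frac32+\frac1k:k\ge3\}$. The impossibility already holds for exactly self-similar processes with a known Hurst index.
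\item[(b)] If distinct clusters differ in the stability index or in the Hurst function, one algorithm is consistent for all indexes in $(0,2)$ (Theorem~\ref{thm:consistent}). This settles both open problems for LMSM.
\item[(c)] If the stability index is known, the probability of overestimating $\kappa$ can be kept below any prescribed level at every sample size, however many paths there are (Theorem~\ref{thm:known}).
\end{description}
The criterion in (a) also holds for stationary ergodic symmetric stable sequences (Corollary~\ref{cor:stationary}). To our knowledge it is new in that setting too.

The positive part of (a) comes from a borderline effect. The $\alpha$-th moment of an $\alpha$-stable law diverges logarithmically, so the truncated $L^\alpha$ norms of two paths with different tails drift apart as the truncation is lifted. For two copies of the \emph{same} $\alpha$-stable vector, we show that the gap between these norms is controlled by the norm of their pointwise minimum, whatever the dimension and the dependence. That norm is observable, and it stays bounded for independent ergodic paths. The data therefore supply their own threshold. The negative part comes from the fact that an $\alpha$-stable process can be a random multiple of a $\beta$-stable one when $\beta>\alpha$.

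Several ingredients are borrowed. Cutting off the large jumps to obtain concentration for stable vectors is the method of \cite{HM04}. We use the conditionally Gaussian representation of symmetric stable vectors \citep{MP84}, and a density argument in the spirit of \cite{Falconer02}. The impossibility proof follows the idea of \cite{Ryabko10b} of alternating between mixtures and ergodic processes, here in the category form of \cite{Parthasarathy61}. What has to be added is a way to do this within stable self-similar laws.

The paper is arranged as follows. Section~\ref{sec:class} describes the processes and proves a local ergodic theorem. Section~\ref{sec:dissimilarity} proves the self-normalized inequalities and builds the dissimilarity measures. Section~\ref{sec:algo} gives the algorithm and its consistency, and Section~\ref{sec:necessity} shows that the condition on $A$ is necessary. Section~\ref{sec:examples} contains two applications and Section~\ref{sec:conclusion} concludes.

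\section{A Class of Locally Asymptotically Self-similar Stable Processes}
\label{sec:class}

We write $|x|$ for the maximum norm of a vector. ``Homogeneous'' means positively homogeneous of degree one.

\begin{defn}[Stable process]
Let $0<\alpha<2$. A random vector is $\alpha$-stable if it is infinitely divisible, has no Gaussian part, and has L\'evy measure
$$
\nu(B)=\int_{|v|=1}\int_0^\infty\mathbf 1_B(rv)\,\alpha r^{-1-\alpha}\ud r\,\Lambda(\mathrm dv)
$$
for a finite, possibly zero, measure $\Lambda$. A process is $\alpha$-stable if all its finite-dimensional distributions are.
\end{defn}

Skewness and shifts are arbitrary. For a homogeneous function $g\ge0$ we have
\begin{equation}\label{polar}
\nu(g>u)=u^{-\alpha}\int g^\alpha\ud\Lambda,\qquad u>0.
\end{equation}
We use four known facts. For the first three see \cite{ST94}.
\begin{description}
\item[(F1)] The \emph{scale} $s$ of a real $\alpha$-stable variable $\xi$ is defined by $|\E e^{iu\xi}|=e^{-s^\alpha|u|^\alpha}$. One has $s^\alpha=k_\alpha\nu(|x|>1)$ for a constant $k_\alpha>0$. If $\xi'$ is an independent copy, $\xi-\xi'$ is distributed as $s\zeta_\alpha$, where $\E e^{iu\zeta_\alpha}=e^{-2|u|^\alpha}$. By Fourier inversion, $\PP(|\xi|<\eta s)\le c_\alpha\eta$ with $c_\alpha=2\Gamma(1+1/\alpha)/\pi$.
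\item[(F2)] Weak limits of $\alpha$-stable vectors are $\alpha$-stable. In a tight family of $\alpha$-stable variables, the absolute moments of any fixed order in $(0,\alpha)$ are bounded.
\item[(F3)] If $V$ is $\alpha$-stable and $g$ is continuous, homogeneous and positive off the origin, then $y^\alpha\PP(g(V)>y)\to\nu(g>1)$ as $y\to\infty$. Hence, if $\nu\ne0$, as $R\to\infty$,
$$
\E(g(V)\wedge R)^\alpha\sim\alpha\nu(g>1)\log R,\qquad
\E(g(V)\wedge R)^2\sim\frac{2\nu(g>1)}{2-\alpha}R^{2-\alpha}.
$$
\item[(F4)] An ergodic stationary infinitely divisible sequence is weakly mixing \citep{RZ97}. So two independent such sequences are jointly ergodic.
\end{description}

A process $\{Y_u\}_{u\ge0}$ is called \emph{$H$-sssi} if it has stationary increments and $\{Y_{cu}\}_u$ has the same law as $\{c^HY_u\}_u$ for all $c>0$. Our processes satisfy the following condition.

\medskip
\noindent\textbf{Assumption $(\mathcal S)$:} \emph{The process $\{Z_t\}_{t\in[0,1]}$ is stochastically continuous and $\alpha$-stable for some $\alpha\in(0,2)$. For almost every $t$ there are $H(t)\in(0,1)$ and a nonzero $H(t)$-sssi process $Y^t$ such that
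\begin{equation}\label{lass}
\left\{\frac{Z_{t+\tau u}-Z_t}{\tau^{H(t)}}\right\}_{u\ge0}\xrightarrow[\tau\to0^+]{\text{f.d.d.}}\{Y_u^t\}_{u\ge0},
\end{equation}
and the sequence $X^t_k:=Y^t_k-Y^t_{k-1}$, $k\ge1$, is ergodic.}
\medskip

No regularity in $t$ is assumed. The tangent process $Y^t$ is $\alpha$-stable by (F2). The scale of $X_1^t$ is positive: otherwise $Y_1^t$ is a constant $c$ with $2c=2^{H(t)}c$, and $Y^t=0$.

A path at resolution $n$ is $\mathbf z=(Z_{i/n})_{0\le i\le n}$. Put $\Delta_i=Z_{i/n}-Z_{(i-1)/n}$, with $\Delta_i=0$ for $i>n$. For a block length $\ell$ let $B_i=(\Delta_i,\ldots,\Delta_{i+\ell-1})$. The \emph{window} at $t\in(0,1)$ is
$$
I_n(t)=\{\lceil nt\rceil+1,\ldots,\lceil nt\rceil+K_n\},\qquad K_n=\lceil n^{1/4}\rceil .
$$
There are $n$ windows, and averaging over them is the same as integrating in $t$. Although (\ref{lass}) only describes a bounded number of increments, it determines what is seen in most windows. Throughout, primes refer to a second process.

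\begin{prop}\label{prop:ergodic}
Let $Z,Z'$ be independent and satisfy Assumption $(\mathcal S)$. Let $\mu_{n,t}$ be the empirical distribution of the pairs $(n^{H(t)}B_i,n^{H'(t)}B_i')$, $i\in I_n(t)$. Let $\mu_t$ be the product of the laws of $(X_k^t)_{k\le\ell}$ and $(X_k'^{\,t})_{k\le\ell}$. Then the Prokhorov distance between $\mu_{n,t}$ and $\mu_t$ tends to $0$ in $\Leb\otimes\PP$-measure.
\end{prop}

\begin{proof}
\emph{Step 1: the normalization is almost constant on a window.} Put $p=\alpha/2<1$ and $\rho(s,t)=\E|Z_s-Z_t|^p$. By (F2), $\rho$ is a continuous pseudo-metric, and for almost every $t$,
\begin{equation}\label{rho}
\rho(t,t+\tau)\sim\sigma(t)\tau^{pH(t)}\quad(\tau\to0^+),\qquad\sigma(t):=\E|Y_1^t|^p\in(0,\infty).
\end{equation}
In particular $H$, $\sigma$ and the law of $X^t$ are measurable in $t$. By Egorov's theorem, almost all of $(0,1)$ is covered by an increasing sequence of measurable sets $E$, on each of which (\ref{rho}) is uniform, $\sigma$ is bounded and $H$ is bounded away from $0$. We claim that
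\begin{equation}\label{coherent}
n^{H(s)-H(t)}\to1\quad\text{uniformly over $s,t\in E$ with $|s-t|\le n^{-3/4}$.}
\end{equation}
Let $t<s$ and $v\in\{n^{-1/3},n^{-2/3}\}$, so that $s-t=o(v)$. Then
$$
|\rho(s,s+v)-\rho(t,s+v)|\le\rho(t,s)=o\big(\sigma(t)v^{pH(t)}\big).
$$
Applying (\ref{rho}) at $s$ and at $t$ gives $\sigma(s)v^{pH(s)}/(\sigma(t)v^{pH(t)})\to1$ uniformly. Dividing the two relations obtained for the two values of $v$ proves (\ref{coherent}).

\emph{Step 2: passing to the grid.} Let $t\in E$ be a density point of $E$. We show that
\begin{equation}\label{grid}
\big(n^{H(t)}\Delta_{\lceil nt\rceil+k}\big)_{k\ge1}\xrightarrow{\text{f.d.d.}}(X_k^t)_{k\ge1}.
\end{equation}
It suffices to consider a subsequence on which $u_n:=\lceil nt\rceil-nt\to u$. Fix $k\ge0$, and put $x_n=t+(u_n+k)/n$ and $y_n=t+(u+k)/n$. By density there are $e_n\in E$ with $e_n\le x_n\wedge y_n$ and $x_n\vee y_n-e_n=o(1/n)$. By (\ref{rho}) and (\ref{coherent}),
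$$
\rho(x_n,y_n)\le\rho(e_n,x_n)+\rho(e_n,y_n)=o(n^{-pH(e_n)})=o(n^{-pH(t)}).
$$
So $x_n$ may be replaced with $y_n$. By (\ref{lass}), the limit in (\ref{grid}) is $(Y^t_{u+k}-Y^t_{u+k-1})_{k\ge1}$, which has the law of $X^t$. Steps 1 and 2 apply to $Z'$ as well.

\emph{Step 3: averaging.} Let $f$ be continuous with compact support. Put $m(t)=\int f\ud\mu_t$ and
$$
f_i(t)=f\big(n^{H(t)}B_i,n^{H'(t)}B_i'\big),\qquad S_{n,L}(t)=\frac1L\sum_{l=1}^Lf_{\lceil nt\rceil+l}(t),
$$
extended by $0$ outside $(0,1)$. Let $\|\cdot\|_1$ be the norm of $L^1(\Leb\otimes\PP)$. By (\ref{grid}), independence, (F4) and the ergodic theorem,
\begin{equation}\label{iterated}
\lim_{L\to\infty}\lim_{n\to\infty}\|S_{n,L}-m\|_1=0.
\end{equation}
Moreover,
$$
S_{n,K_n}(t)=\frac1{K_n}\sum_{k=0}^{K_n-1}\frac1L\sum_{l=1}^Lf_{\lceil nt\rceil+k+l}(t)+O(L/K_n).
$$
The inner average differs from $S_{n,L}(t+k/n)$ only in that the exponents are taken at $t$ instead of $t+k/n$. We have $\Leb\{t\in E:t+k/n\notin E\}\to0$ uniformly in $k<K_n$, and $\sup_{x,x'}|f(cx,c'x')-f(x,x')|\to0$ as $c,c'\to1$. So by (\ref{coherent}) the difference tends to $0$ in $L^1$, uniformly in $k$. Also $\|m(\cdot+k/n)-m\|_1\to0$ uniformly in $k$. Therefore
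$$
\limsup_n\|S_{n,K_n}-m\|_1\le\lim_n\|S_{n,L}-m\|_1\quad\text{for every $L$},
$$
and (\ref{iterated}) gives $\int f\ud\mu_{n,t}\to m(t)$ in $L^1$. A countable dense family of such $f$ completes the proof.
\end{proof}

\section{Comparing Stochastic Processes Satisfying Assumption $(\mathcal S)$}
\label{sec:dissimilarity}

\subsection{Self-normalized Inequalities for Stable Vectors}

No stationarity or ergodicity is used in this subsection. For $x\in\R^K$, $R>0$ and $\alpha\in(0,2]$, define the truncated norm
$$
\|x\|_{\alpha,R}=\Big(\frac1K\sum_{i=1}^K(|x_i|\wedge R)^\alpha\Big)^{1/q},\qquad q=\alpha\vee1.
$$
We drop the subscripts when they are clear. This function is subadditive and increasing in each $|x_i|$. It satisfies $\|cx\|\ge c\|x\|$ for $0<c\le1$, $\|cx\|\le c\|x\|$ for $c\ge1$, and
\begin{equation}\label{homog}
\|cx\|_{\alpha,cR}=c^{\alpha/q}\|x\|_{\alpha,R},\qquad c>0.
\end{equation}

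\begin{lem}\label{lem:lower}
Let $x\in\R^K$ be random, let $s\in[0,\infty)^K$ be deterministic, and let $0<\eta\le1$. If $\PP(|x_i|<\eta s_i)\le\varepsilon$ for all $i$, then $\PP(\|x\|<\eta\|s\|/2)\le2\varepsilon$.
\end{lem}
\begin{proof}
Give index $i$ the weight $(s_i\wedge R)^\alpha$. By Markov's inequality, with probability at least $1-2\varepsilon$ the indexes with $|x_i|\ge\eta s_i$ carry at least half of the total weight. In that case $\|x\|^q\ge\eta^\alpha\|s\|^q/2$.
\end{proof}

Fix a countable family $\mathcal G$ of Lipschitz homogeneous functions $g:\R^\ell\to[0,\infty)$, $\ell\ge1$, with $g(x)\ge|x|$. Choose it to contain the absolute value on $\R$, and so that for each $\ell$ the restrictions to the unit sphere are uniformly dense among the continuous functions that are at least $1$. By (\ref{polar}), the numbers $\nu(g>1)$, $g\in\mathcal G$, determine an $\alpha$-stable L\'evy measure $\nu$.

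Given $g\in\mathcal G$ and $U,U'\in(\R^\ell)^K$, we write $a=(g(U_i))_{i\le K}$ and $a'=(g(U_i'))_{i\le K}$. The next inequality is the key to the paper.

\begin{prop}\label{prop:difference}
Let $0<\alpha\le\beta<2$, $g\in\mathcal G$ and $\varepsilon>0$. There is $C=C(\alpha,\beta,g,\varepsilon)$ such that, for all $K$, all $R>0$ and all independent copies $U,U'$ of a $\beta$-stable vector in $(\R^\ell)^K$,
$$
\PP\Big(\big|\|a\|_{\alpha,R}-\|a'\|_{\alpha,R}\big|>C\,\|a\wedge a'\|_{\alpha,R}\Big)\le\varepsilon .
$$
\end{prop}
\begin{proof}
Let $s_i$ be the largest of the scales of the coordinates $U_{ik}$, $k\le\ell$, and put $S=\|s\|$. If $S=0$ then $U=U'$ almost surely, so assume $S>0$. By (F1), $\PP(a_i\wedge a_i'<\eta s_i)\le2c_\beta\eta$. Lemma~\ref{lem:lower} gives
$$
\PP\big(\|a\wedge a'\|<\eta S/2\big)\le4c_\beta\eta,\qquad0<\eta\le1.
$$
Put $F(x)=\|(g(x_i))_i\|$. It remains to show that $|F(U)-F(U')|/S$ is tight, uniformly in $K$, $R$ and the law of $U$. If $L\ge1$ is a Lipschitz constant of $g$, then
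\begin{equation}\label{lip}
|F(x+y)-F(x)|\le L\,\|(|y_i|)_i\|.
\end{equation}

\emph{Case $\beta>\alpha$.} By (F1),
$$
\E\|(|U_i-U_i'|)_i\|^q\le\frac{\ell}{K}\sum_i\E(s_i|\zeta_\beta|\wedge R)^\alpha\le\ell\,\E(1\vee|\zeta_\beta|)^\alpha\,S^q.
$$
The last expectation is finite, so (\ref{lip}) and Markov's inequality suffice.

\emph{Case $\beta=\alpha$.} Obtain $V$ from $U$ by replacing $U_i$ with $0$ whenever $s_i>R$. Any vector supported on those indexes has truncated norm at most $S$, so
\begin{equation}\label{remove}
|F(U)-F(V)|\le S.
\end{equation}
Let $\nu$ be the L\'evy measure of $V$, and let $w(x)=(K^{-1}\sum_{i,k}|x_{ik}|^\alpha)^{1/\alpha}$. By (\ref{polar}) and (F1),
$$
\nu(w>u)=mu^{-\alpha},\qquad m=\frac1K\sum_{i,k}\nu(|x_{ik}|>1)\le\frac{\ell S^q}{k_\alpha}.
$$
Fix $\lambda>0$ and define $r$ by $r^\alpha=\lambda S^q$. Write $V=V^0+V^1$, where $V^1$ is compound Poisson with L\'evy measure $\nu|_{\{w>r\}}$ and $V^0$ is independent of it with L\'evy measure $\nu|_{\{w\le r\}}$. Then
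\begin{equation}\label{large}
\PP(V\ne V^0)\le mr^{-\alpha}\le\frac{\ell}{k_\alpha\lambda}.
\end{equation}
We use the Poincar\'e inequality for infinitely divisible laws (\citealp{Chen85}; see also \citealp{LP17}, Theorem 18.7). It says that if $\xi$ has no Gaussian part and L\'evy measure $\nu_0$, and $F$ is bounded and continuous, then $\mathrm{Var}\,F(\xi)\le\int\E(F(\xi+y)-F(\xi))^2\nu_0(\mathrm dy)$. The right-hand side of (\ref{lip}) is at most $Lw(y)^{\alpha/q}$, and $q<2$. Hence
\begin{equation}\label{variance}
\mathrm{Var}\,F(V^0)\le L^2\int_{w\le r}w^{2\alpha/q}\ud\nu=\frac{L^2q}{2-q}\,m\,(\lambda S^q)^{2/q-1}\le\frac{L^2q\,\ell}{(2-q)k_\alpha}\lambda^{2/q-1}S^2.
\end{equation}
Decompose $U'$ in the same way. Choose $\lambda$ large in (\ref{large}), and then apply Chebyshev's inequality with (\ref{variance}) to the centered variable $F(V^0)-F(V'^{\,0})$. Together with (\ref{remove}), this gives the required tightness.
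\end{proof}

The restriction $\alpha\le\beta$ is the source of the one-sided condition on $A$. A cruder comparison holds without it.

\begin{prop}\label{prop:ratio}
Let $\gamma\in(0,2)$ and $\varepsilon\in(0,1)$. There is $C=C(\gamma,\varepsilon)$ such that, for all $K$, $R>0$, $\beta\in[\gamma,2)$ and all independent copies $U,U'$ of a $\beta$-stable vector in $\R^K$,
$$
\PP\big(\|U'\|_{2,R}>C\|U\|_{2,R}\big)\le3\varepsilon .
$$
\end{prop}
\begin{proof}
The vector $D=U-U'$ has characteristic function $\exp(-\int|\langle\theta,v\rangle|^\beta\Lambda_0(\mathrm dv))$ for a finite measure $\Lambda_0$ on the sphere. Let $\Sigma=\sum rvv^T$, the sum being over the points of a Poisson process with intensity $c\,r^{-1-\beta/2}\mathrm dr\,\Lambda_0(\mathrm dv)$. For a suitable $c$, $\E\exp(-\theta^T\Sigma\theta/2)$ equals this characteristic function. So we may suppose that, given $\Sigma$, the vector $D$ is centered Gaussian with covariance $\Sigma$. Put $Q=\|(\Sigma_{ii}^{1/2})_i\|_{2,R}$. Conditionally on $\Sigma$, Markov's inequality and Lemma~\ref{lem:lower} give
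\begin{equation}\label{DQ}
\PP(\|D\|>Q/\sqrt\varepsilon)\le\varepsilon,\qquad\PP(\|D\|<\eta Q/2)\le2\eta\quad(0<\eta\le1).
\end{equation}
The matrix $\Sigma$ is distributed as $m^{-2/\beta}$ times the sum of $m$ independent copies of itself, and its diagonal is nonnegative. So $Q$ stochastically dominates $m^{-1/\beta}$ times the maximum of $m$ independent copies of $Q$. Thus
\begin{equation}\label{power}
\PP(Q\le y)\le\PP(Q\le m^{1/\gamma}y)^m,\qquad y\ge0.
\end{equation}
Choose $u\ge0$ with $\PP(\|U\|<u)\le\varepsilon\le\PP(\|U\|\le u)$. Then $\PP(\|D\|\le2u)\ge\varepsilon^2$. Taking $\eta=\varepsilon^2/4$ in (\ref{DQ}) gives $\PP(Q\le4u/\eta)\ge\varepsilon^2/2$. Choose $m$ with $(\varepsilon^2/2)^{1/m}\ge1-\varepsilon$. By (\ref{power}), $\PP(Q>4m^{1/\gamma}u/\eta)\le\varepsilon$. Hence, with probability at least $1-3\varepsilon$,
\[
\|U'\|\le\|U\|+\|D\|\le\Big(1+\frac{4m^{1/\gamma}}{\eta\sqrt\varepsilon}\Big)\|U\|.\qedhere
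\]
\end{proof}

In both propositions $R$ is deterministic. Since $H(\bullet)$ is unknown, we must choose it from the data. Call $b\in\{2^k:k\in\mathbb Z\}$ \emph{$j$-admissible} if $b/j\le a_i\vee a_i'\le jb$ for at least half of the indexes $i$.

\begin{lem}\label{lem:admissible}
Let $\gamma\in(0,2)$, $g\in\mathcal G$, $j\ge1$ and $\varepsilon>0$. There is $M=M(\gamma,g,j,\varepsilon)$ with the following property. If $U,U'$ are independent copies of a $\beta$-stable vector in $(\R^\ell)^K$ with $\beta\in[\gamma,2)$, then some deterministic set of at most $M$ numbers contains all $j$-admissible $b$ with probability at least $1-\varepsilon$.
\end{lem}
\begin{proof}
Let $s_i$ be as in the proof of Proposition~\ref{prop:difference}, and let $m_i$ be a median of $a_i$. If $s_i=0$ then $a_i=m_i$ almost surely. Suppose $s_i>0$. By (F1) and the symmetrization inequality $\PP(|a_i-m_i|>y)\le2\PP(|a_i-a_i'|>y)$, the variables $(a_i-m_i)/s_i$ and $s_i/a_i$ are tight, and $s_i/m_i$ is bounded. These bounds depend only on $\gamma$ and $g$. Hence $a_i/m_i$ and $m_i/a_i$ are tight too. So there is $J=J(\gamma,g,\varepsilon)\ge1$ such that
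$$
\PP\big(a_i\vee a_i'\notin[m_i/J,Jm_i]\big)\le\varepsilon/4\quad\text{for all $i$}.
$$
With probability at least $1-\varepsilon$, this event occurs for at most $K/4$ indexes. Then every $j$-admissible $b$ satisfies $b/(jJ)\le m_i\le jJb$ for at least $K/4$ indexes. This last condition is deterministic. By double counting it holds for at most $4(2\log_2(jJ)+1)$ values of $b$.
\end{proof}

\subsection{Dissimilarity Measures between Locally Asymptotically Self-similar Stable Processes}

\begin{defn}
A nonempty set $A\subset(0,2)$ is right-isolated if no point of $A$ is the limit of a strictly decreasing sequence in $A$.
\end{defn}

Each point of such a set is the left endpoint of an open interval that misses $A$. These intervals are disjoint, so $A$ is countable. When a right-isolated $A$ is given, we fix a sequence $(\alpha_j,g_j)_{j\ge1}$ in which every element of $A\times\mathcal G$ occurs infinitely often.

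Let $\mathbf z,\mathbf z'$ be two paths at resolution $n$. On each window $I$ we run two sequences of tests.
\begin{itemize}
\item The \emph{$j$-th ratio test} uses $a=(|\Delta_i|)_{i\in I}$ and $a'=(|\Delta_i'|)_{i\in I}$. It fires if, for some $j$-admissible $b$, one of the numbers $\|a\|_{2,R_jb}$ and $\|a'\|_{2,R_jb}$ exceeds $C_j$ times the other.
\item The \emph{$j$-th difference test} uses $a=(g_j(B_i))_{i\in I}$ and $a'=(g_j(B_i'))_{i\in I}$. It fires if, for some $j$-admissible $b$,
$$
\big|\|a\|_{\alpha_j,R_jb}-\|a'\|_{\alpha_j,R_jb}\big|>C_j\|a\wedge a'\|_{\alpha_j,R_jb}.
$$
\end{itemize}
Each of the two sequences has its own constants $C_j,R_j$, chosen as follows. Fix a level $\delta\in(0,1)$ and any $\gamma\in(0,2)$. Call the $j$-th ratio test \emph{calibrated for $\beta$} if $\beta\ge\gamma/j$. Call the $j$-th difference test calibrated for $\beta$ if $\beta\in\{\alpha_1,\ldots,\alpha_j\}$ and $\beta\ge\alpha_j$. Choose $C_j\ge2$ so that, for independent copies of any $\beta$-stable process, a test calibrated for $\beta$ fires on a given window with probability at most $\delta2^{-j-1}/j$. This is possible by Lemma~\ref{lem:admissible}, Propositions~\ref{prop:difference} and~\ref{prop:ratio}, and a union bound over $M$ deterministic values of $b$. The same $C_j$ works for every value of $R_j$, so we may \emph{afterwards} set
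\begin{equation}\label{Rj}
R_j=\exp(jC_j^2).
\end{equation}
Let $\pi_j$ and $\pi_j^*$ be the proportions of windows on which the $j$-th ratio test and the $j$-th difference test fire. For independent copies of a $\beta$-stable process and tests calibrated for $\beta$, Markov's inequality gives, for every $n$,
\begin{equation}\label{level}
\PP(j\pi_j>1)\le\delta2^{-j-1},\qquad\PP(j\pi_j^*>1)\le\delta2^{-j-1}.
\end{equation}

We also need an estimator of the stability index, of the type used by \cite{Press72}. On a window $I$, let $m$ be the median of the $|\Delta_k|$ and let $\varphi(u)=K_n^{-1}\sum_{k\in I}e^{iu\Delta_k/m}$. Compute $\log_2(\log|\varphi(2)|/\log|\varphi(1)|)$, project it onto $[0,2]$, and use $0$ if it is undefined. Let $\widehat\alpha(\mathbf z)$ be the average over all windows. Whenever $\mu_{n,t}\to\mu_t$, the number $n^{H(t)}m$ eventually stays in a compact subset of $(0,\infty)$, and the value computed on $I_n(t)$ tends to $\alpha$ by (F1). So Proposition~\ref{prop:ergodic} gives
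\begin{equation}\label{alphahat}
\widehat\alpha(\mathbf z)\xrightarrow[n\to\infty]{\PP}\alpha .
\end{equation}

\begin{defn}[Self-normalized dissimilarity measures]
Put
$$
\widehat d_0(\mathbf z,\mathbf z')=\max_{j\le n}j\pi_j .
$$
For a right-isolated set $A$, put
$$
\widehat d_A(\mathbf z,\mathbf z')=\widehat d_0(\mathbf z,\mathbf z')\vee\max\big\{j\pi_j^*:\ j\le n,\ \alpha_j\le(\widehat\alpha(\mathbf z)\wedge\widehat\alpha(\mathbf z'))+1/j\big\},
$$
where $\max\emptyset=0$.
\end{defn}

These are functions of the data alone. The next two propositions show that the fixed threshold $1$ separates equal laws from different ones. In their proofs we use Proposition~\ref{prop:ergodic} through the following consequence, obtained by passing to almost everywhere convergent subsequences:
\begin{description}
\item[(P)] Fix a test and a measurable set $\Theta\subset(0,1)$. Suppose that for each $t\in\Theta$, convergence of $\mu_{n,t}$ to $\mu_t$ along a subsequence forces the test eventually to fire (respectively, not to fire) on $I_n(t)$ along it. Then the measure of the set of $t\in\Theta$ where it does not fire (respectively, fires) tends to $0$ in probability.
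\end{description}
By (\ref{homog}), we may multiply $a$, $a'$ and $b$ by $n^{H(t)}$ without changing the inequalities in the tests. We do so, and write $c=n^{H(t)}b$. If the empirical law of $(a_i,a_i')$ converges weakly, the truncated norms in a fixed test converge uniformly for $c$ in compact subsets of $(0,\infty)$, because their integrands are uniformly bounded and equicontinuous.

\begin{prop}\label{prop:null}
Let $Z,Z'$ be independent copies of a $\beta$-stable process satisfying Assumption $(\mathcal S)$. Then $\PP(\widehat d_0>1)\to0$. If $A$ is right-isolated and $\beta\in A$, then $\PP(\widehat d_A>1)\to0$.
\end{prop}
\begin{proof}
First fix one test, calibrated or not, and suppose $\mu_{n,t}\to\mu_t$. The empirical law of $(a_i,a_i')$ converges to that of a pair $(\xi,\xi')$ of independent copies of a variable with values in $(0,\infty)$. So for large $n$ all admissible $c$ lie in one compact subset of $(0,\infty)$. On this set $\|a\|$ and $\|a'\|$ have the same uniform limit, and the limits of $\|a\|$ and $\|a\wedge a'\|$ are bounded away from $0$. Hence the test eventually does not fire. By (P), $\pi_j\to0$ and $\pi_j^*\to0$ in probability for each fixed $j$.

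All ratio tests with $j\ge\gamma/\beta$ are calibrated for $\beta$. So by (\ref{level}), for every large $j_0$,
$$
\limsup_n\PP(\widehat d_0>1)\le\delta\sum_{j\ge j_0}2^{-j-1},
$$
which proves the first claim.

For the second, choose $\eta>0$ with $A\cap(\beta,\beta+2\eta)=\emptyset$. Take $j_0>1/\eta$ so large that $\beta\in\{\alpha_1,\ldots,\alpha_{j_0}\}$. By (\ref{alphahat}), $\widehat\alpha(\mathbf z)<\beta+\eta$ with probability tending to $1$. On this event, every difference test with $j\ge j_0$ that enters $\widehat d_A$ has $\alpha_j<\beta+2\eta$, hence $\alpha_j\le\beta$. It is therefore calibrated for $\beta$. So the same bound holds for $\limsup_n\PP(\widehat d_A>1)$, and we let $j_0\to\infty$.
\end{proof}

\begin{prop}\label{prop:alternative}
Let $Z,Z'$ be independent and satisfy Assumption $(\mathcal S)$, with stability indexes $\alpha,\alpha'$.
\begin{description}
\item[(i)] If $\alpha\ne\alpha'$ or $\Leb\{H\ne H'\}>0$, then $\PP(\widehat d_0>1)\to1$.
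\item[(ii)] If $A$ is right-isolated, $\alpha,\alpha'\in A$, and the laws of $Y^t$ and $Y'^{\,t}$ differ on a set of positive measure, then $\PP(\widehat d_A>1)\to1$.
\end{description}
\end{prop}
\begin{proof}
In each of three cases we find a set $\Theta$ of positive measure and an infinite set $\mathcal J$ of indexes with the following property. For every $t\in\Theta$ there is $j(t)$ such that each test with $j\in\mathcal J$, $j\ge j(t)$, eventually fires on $I_n(t)$ when $\mu_{n,t}\to\mu_t$. The number $j(t)$ will depend measurably on $\mu_t$. We can then fix $j\in\mathcal J$ with $\Leb\{t\in\Theta:j(t)\le j\}>1/j$. By (P), this test fires on a proportion of windows exceeding $1/j$, with probability tending to $1$.

We always take the $b$ for which $c\in[1,2)$. Let $(\xi,\xi')$ have the limiting law of $(a_i,a_i')$. This $b$ is eventually $j$-admissible if $\PP(2/j<\xi\vee\xi'<j)>1/2$, which holds for all large $j$.

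\emph{Case 1: $\Leb\{H\ne H'\}>0$.} By symmetry suppose that $\Theta=\{H<H'\}$ has positive measure. For $t\in\Theta$ we have $\xi>0$ and $\xi'=0$. So $\|a'\|/\|a\|\to0$ in each ratio test, and all ratio tests with large $j$ eventually fire.

\emph{Case 2: $H=H'$ almost everywhere and, say, $\alpha<\alpha'$.} By (F3), for almost every $t$ there is $k(t)>0$ such that, for large $j$ and all $c\in[1,2]$,
$$
\frac{\E(\xi\wedge R_jc)^2}{\E(\xi'\wedge R_jc)^2}\ge k(t)R_j^{\alpha'-\alpha}.
$$
By (\ref{Rj}) this exceeds $2C_j^2$ for large $j$, so the ratio test eventually fires. This proves (i).

\emph{Case 3: $H=H'$ almost everywhere and $\alpha=\alpha'$.} Suppose that at some $t$ the vectors $(X_k^t)_{k\le\ell}$ and $(X_k'^{\,t})_{k\le\ell}$ have equal L\'evy measures for every $\ell$. Their laws then differ by a translation. By stationarity, $X'^{\,t}$ has the law of $(X_k^t+h)_k$ for a constant $h$. Comparing the two tangent processes at times $1$ and $2$ gives $2h=2^{H(t)}h$, so $h=0$. The tangent processes thus agree in law on the integers, hence on the rationals by self-similarity, and hence everywhere by stochastic continuity.

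Consequently, under the hypothesis of (ii), there are one $g\in\mathcal G$ and a set $\Theta$ of positive measure on which the L\'evy measures satisfy $\nu_t(g>1)\ne\nu_t'(g>1)$. Let $\mathcal J=\{j:(\alpha_j,g_j)=(\alpha,g)\}$. By (F3) and (\ref{Rj}), for $t\in\Theta$ there is $k(t)>0$ such that, for large $j\in\mathcal J$ and all $c\in[1,2]$,
$$
\Big|\big(\E(\xi\wedge R_jc)^\alpha\big)^{1/q}-\big(\E(\xi'\wedge R_jc)^\alpha\big)^{1/q}\Big|\ge k(t)(\log R_j)^{1/q}\ge k(t)\sqrt j\,C_j .
$$
On the other hand, independence gives $\PP(\xi\wedge\xi'>y)=O(y^{-2\alpha})$. So the limit of $\|a\wedge a'\|$ is at most $(\E(\xi\wedge\xi')^\alpha)^{1/q}$, which is finite and does not depend on $j$. Hence each difference test with large $j\in\mathcal J$ eventually fires. By (\ref{alphahat}), any fixed $j\in\mathcal J$ enters $\widehat d_A$ with probability tending to $1$. Since $\widehat d_A\ge\widehat d_0$, the three cases prove (ii).
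\end{proof}

\section{Asymptotically Consistent Algorithms}
\label{sec:algo}

\subsection{Offline and Online Clustering}

\begin{defn}[Ground truth]
A dataset is a finite or infinite sequence of independent processes satisfying Assumption $(\mathcal S)$, with a finite number $\kappa$ of distinct laws. Its ground truth is the partition of the processes by law. The dataset is \emph{tangent-separated} if any two of the $\kappa$ laws have tangent processes that differ in law for a set of $t$ of positive measure. It is \emph{index-separated} if any two of them have different stability indexes, or Hurst functions that differ on a set of positive measure.
\end{defn}

In the offline setting, $N$ paths are observed at resolution $n\to\infty$. An algorithm is \emph{asymptotically consistent} if it returns the ground truth with probability tending to $1$. In the online setting, $N(T)\uparrow\infty$ paths are available at time $T$. The $i$-th has resolution $n_i(T)$, a power of $2$ that tends to infinity for each fixed $i$. Two paths are compared on the coarser of their grids. Here consistency means that, for each $N$, the output restricted to the first $N$ paths is correct with probability tending to $1$.

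One procedure serves both settings. It is not given $\kappa$. The dissimilarity measure $\widehat d$ is $\widehat d_0$ or $\widehat d_A$.

\begin{algorithm}[h]
\caption{Clustering with unknown number of clusters}\label{algo}
\LinesNumbered
\KwIn{sample paths $\mathbf z_1,\ldots,\mathbf z_N$; a level $\delta\in(0,1)$.}
Open a cluster containing $\mathbf z_1$\;
\For{$i=2,\ldots,N$}{
Compute $\widehat d(\mathbf z_l,\mathbf z_i)$ for $l<i$, at level $\delta/(i(i-1))$\;
\eIf{$\widehat d(\mathbf z_l,\mathbf z_i)\le1$ for some $l<i$}{Add $\mathbf z_i$ to the cluster of the first such $\mathbf z_l$\;}{Open a new cluster containing $\mathbf z_i$\;}
}
\KwOut{the clusters and their number $\widehat\kappa$.}
\end{algorithm}

\subsection{Consistency of the Algorithm}

\begin{thm}\label{thm:consistent}
The following hold in both the offline and the online setting.
\begin{description}
\item[(i)] Algorithm~\ref{algo} with $\widehat d_0$ is asymptotically consistent on every index-separated dataset.
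\item[(ii)] If $A$ is right-isolated, Algorithm~\ref{algo} with $\widehat d_A$ is asymptotically consistent on every tangent-separated dataset whose stability indexes lie in $A$.
\end{description}
\end{thm}
\begin{proof}
The clustering of the first $N$ paths depends only on the finitely many comparisons among them. By Propositions~\ref{prop:null} and~\ref{prop:alternative}, with probability tending to $1$ each comparison gives $\widehat d\le1$ exactly when the two laws coincide. On this event the output is correct.
\end{proof}

With a known stability index we can also control all paths at once, including those that have only just arrived.

\begin{thm}\label{thm:known}
Let $A=\{\alpha\}$ and $\gamma=\alpha$, and run Algorithm~\ref{algo} with $\widehat d_A$ on independent $\alpha$-stable processes having $\kappa$ distinct laws. For any number of paths and any resolutions,
$$
\PP(\widehat\kappa>\kappa)\le\delta .
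$$
This does not require Assumption $(\mathcal S)$. For a tangent-separated dataset in the online setting, $\PP(\widehat\kappa=\kappa)\to1$, however fast $N(T)$ grows.
\end{thm}
\begin{proof}
Suppose $\widehat\kappa>\kappa$. Then a new cluster was opened by some $\mathbf z_i$ that is not the first path with its law. If $\mathbf z_{l(i)}$ is that first path, then $\widehat d_A(\mathbf z_{l(i)},\mathbf z_i)>1$. All tests are calibrated for $\alpha$, so by (\ref{level}) this event has probability at most $\delta/(i(i-1))$. Summing over $i\ge2$ proves the bound.

Under Assumption $(\mathcal S)$, each term of the sum tends to $0$ by Proposition~\ref{prop:null}. Dominated convergence gives $\PP(\widehat\kappa>\kappa)\to0$. By Theorem~\ref{thm:consistent}, $\PP(\widehat\kappa\ge\kappa)\to1$.
\end{proof}

\section{Necessity of the Condition on the Stability Indexes}
\label{sec:necessity}

Fix $\alpha\in(0,2)$ and $H\in(0,1)$. A nonzero stable $H$-sssi process with ergodic increments is its own tangent process, and it satisfies Assumption $(\mathcal S)$. Only symmetric processes of this kind will be needed.

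\subsection{Approximation by Processes with Mixing Increments}

Let $Y$ be an $H$-sssi process with $\E|Y_1|^p<\infty$ for some $p\in(\alpha,2)$. Denote by $Y^*$ the symmetric $\alpha$-stable process with
$$
\E\exp\Big(i\sum_l\theta_lY^*_{t_l}\Big)=\exp\Big(-\E\Big|\sum_l\theta_lY_{t_l}\Big|^\alpha\Big).
$$
We approximate $Y^*$ by superposing rescaled pieces of $Y$. The construction is of the random pulse type \citep{CM96}.

\begin{lem}\label{lem:approx}
There are symmetric $\beta$-stable $H$-sssi processes $W^{m,\beta}$ with mixing increments, for integers $m\ge2$ and $\beta\in[\alpha,p]$, such that in the sense of finite-dimensional distributions
$$
W^{m,\beta}\xrightarrow[\beta\downarrow\alpha]{}W^{m,\alpha}\qquad\text{and}\qquad W^{m,\alpha}\xrightarrow[m\to\infty]{}Y^*.
$$
\end{lem}
\begin{proof}
Let $F_m$ be the random function that vanishes outside $[0,1]$, equals $Y_{i/m}-(i/m)Y_1$ at $i/m$ for $0\le i\le m$, and is linear in between. There is $C$, independent of $m$, such that for all $u,v\in\R$,
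\begin{equation}\label{pulse}
\E|F_m(u)-F_m(v)|^p\le C\min\{1,\ |u-v|^H,\ m^{1-H}|u-v|\}^p.
\end{equation}
Indeed, we may assume $u,v\in[0,1]$. If $|u-v|\le1/m$, use the fact that each slope has $p$-th moment $O(m^{(1-H)p})$. Otherwise compare $u$ and $v$ with their nearest grid points.

Let $\mathcal M_\beta$ be a symmetric $\beta$-stable random measure on $\R\times(0,\infty)\times\Omega$, where $\Omega$ is the probability space of $Y$, with control measure $(\log m)^{-1}\mathrm dx\,r^{-2}\mathrm dr\,\mathrm d\PP$. Define
$$
W^{m,\beta}_t=\int r^H\Big(F_m\Big(\frac{t-x}r\Big)-F_m\Big(\frac{-x}r\Big)\Big)\ud\mathcal M_\beta .
$$
Fix finitely many times $t_l$ and coefficients $\theta_l$. By including the time $0$ we may assume $\sum_l\theta_l=0$. The $\beta$-th power of the scale of $\sum_l\theta_lW_{t_l}^{m,\beta}$ is
\begin{equation}\label{exponent}
\frac1{\log m}\int_0^\infty G_{m,\beta}(r)\frac{\mathrm dr}r,\qquad
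G_{m,\beta}(r)=\frac1r\int_\R\E\Big|r^H\sum_l\theta_lF_m\Big(\frac{t_l-x}r\Big)\Big|^\beta\ud x .
\end{equation}
The integrand in $x$ vanishes outside a set of measure $O(r)$. By (\ref{pulse}), both this integrand and $G_{m,\beta}(r)$ are at most
\begin{equation}\label{Gbound}
C'\min\{r^H,\ 1,\ (m/r)^{1-H}\}^\beta,
\end{equation}
with $C'$ independent of $m$ and $\beta$. So $W^{m,\beta}$ is well defined. Dominated convergence, with $|y|^\beta\le|y|^\alpha+|y|^p$, shows that (\ref{exponent}) is continuous in $\beta$.

The measure $\mathrm dx\,r^{-2}\mathrm dr$ is invariant under translations of $x$ and under $(x,r)\mapsto(cx,cr)$. Hence $W^{m,\beta}$ is $H$-sssi. Its increments have the form $\int f(k-x,r,\omega)\ud\mathcal M_\beta$. Such symmetric stable mixed moving averages are mixing \citep{SRMC93}.

Finally take $\beta=\alpha$. By (\ref{Gbound}), the expression (\ref{exponent}) equals $\int_0^1G_{m,\alpha}(m^y)\ud y+O(1/\log m)$, and the integrand is bounded. Fix $y\in(0,1)$ and let $r=m^y$. The $x$ for which all $t_l-x$ lie in $[0,r]$ form an interval of length $r-O(1)$. The other $x$ contribute $O(1/r)$ to $G_{m,\alpha}(r)$. On $[0,r]$, the process $r^HF_m(u/r)$ is distributed as $\widetilde Y_u-(u/r)Y_r$, where $\widetilde Y$ is the linear interpolation of $Y$ with mesh $r/m$. For $x$ in the above interval,
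$$
\E\Big|\sum_l\theta_l\Big(\widetilde Y_{t_l-x}-\frac{t_l-x}rY_r-Y_{t_l-x}\Big)\Big|^p=O\big((r/m)^{Hp}+r^{(H-1)p}\big)\to0
$$
uniformly in $x$, since $\sum_l\theta_l=0$. For the same reason $\sum_l\theta_lY_{t_l-x}$ has the law of $\sum_l\theta_lY_{t_l}$. Thus $G_{m,\alpha}(m^y)\to\E|\sum_l\theta_lY_{t_l}|^\alpha$, and the lemma follows.
\end{proof}

\subsection{Impossibility of Consistent Clustering}

\begin{thm}\label{thm:impossible}
Let $2>\beta_1>\beta_2>\cdots$ converge to $\alpha$, and let $N\ge2$. Consider any offline algorithm, possibly randomized, with the following property. Whenever $W$ is a nonzero symmetric $\beta_k$-stable $H$-sssi process with mixing increments and $c_1,\ldots,c_N>0$ are distinct, it separates independent paths of $c_1W,\ldots,c_NW$ into $N$ clusters with probability tending to $1$. Then there is a nonzero symmetric $\alpha$-stable $H$-sssi process $Z$ with ergodic increments such that, on $N$ independent paths of $Z$,
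$$
\limsup_{n\to\infty}\PP(\widehat\kappa=N)=1.
$$
\end{thm}
\begin{proof}
For $\beta\in(\alpha,2)$ let $M_\beta>0$ satisfy $\E\exp(-\lambda M_\beta^\beta)=\exp(-\lambda^{\alpha/\beta})$ for $\lambda\ge0$. This variable has no atoms, and $M_\beta\to1$ in probability as $\beta\downarrow\alpha$. Let $W$ be a symmetric $\beta$-stable $H$-sssi process independent of $M_\beta$. If a linear combination $\xi$ of its values has scale $s$, then $\E e^{iM_\beta\xi}=e^{-s^\alpha}$. Also $\E|\xi|^\alpha$ is a fixed multiple of $s^\alpha$. Hence
\begin{equation}\label{substable}
M_\beta W\text{ has the law of }(cW)^*\text{ for a constant }c>0.
\end{equation}

\emph{Step 1: a Baire space.} Identify an $H$-sssi process with the law of its sequence of unit increments, and give laws on $\R^{\mathbb N}$ the weak topology. Let $\mathcal D$ be the set of laws of the processes $M_{\beta_k}W$, with $k\ge1$ and $W$ as in the statement. It is nonempty, by Lemma~\ref{lem:approx} applied to fractional Brownian motion. Let $\mathcal K$ be the closure of $\mathcal D$ with the zero process removed. Then $\mathcal K$ is a Polish space.

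Every element of $\mathcal K$ corresponds to a nonzero symmetric $\alpha$-stable $H$-sssi process. Indeed, convergence at integer times extends to rational times by self-similarity. It then extends to all times, because the increments over $[s,t]$ have scale $\sigma|t-s|^H$, with $\sigma$ bounded along a convergent sequence.

\emph{Step 2: the ergodic laws form a dense $G_\delta$ in $\mathcal K$.} A stationary law is ergodic if and only if, for each $f$ in a suitable countable family of bounded continuous cylinder functions, the variances of the ergodic averages of $f$ have infimum $0$. This is a $G_\delta$ condition.

By (\ref{substable}), each element of $\mathcal D$ is of the form $Y^*$, where $Y$ has a finite moment of some order $p>\alpha$. By Lemma~\ref{lem:approx} it is the limit of the ergodic laws $W^{m,\alpha}$, which are nonzero for large $m$. These belong to $\mathcal K$, since $M_{\beta_k}W^{m,\beta_k}\to W^{m,\alpha}$ as $k\to\infty$. This proves density.

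\emph{Step 3: the algorithm errs on dense open sets.} For $P\in\mathcal K$, let $\phi_n(P)$ be the probability that $\widehat\kappa=N$ on $N$ independent paths with law $P$ at resolution $n$. By self-similarity it depends only on the $n$-dimensional marginal $P_n$, and it is continuous in $P_n$ for the total variation distance. Call $P_n$ \emph{full} if no nontrivial linear combination of the coordinates vanishes almost surely. Put
$$
O_h=\{P\in\mathcal K:\ \text{$P_n$ is full and $\phi_n(P)>1-1/h$ for some $n\ge h$}\}.
$$

The set $O_h$ is open. To see this, let $P^{(l)}\to P$ in $\mathcal K$ with $P_n$ full. The characteristic functions of $P_n^{(l)}$ converge uniformly on the unit sphere. So for large $l$ they are bounded by $e^{-c|\theta|^\alpha}$ with one $c>0$. In particular $P_n^{(l)}$ is full. By Fourier inversion and Scheff\'e's lemma, $P_n^{(l)}\to P_n$ in total variation.

The set $O_h$ contains $\mathcal D$. Let $P$ be the law of $M_{\beta_k}W$. The $N$ independent multipliers are almost surely distinct. Conditioning on them, the hypothesis and dominated convergence give $\phi_n(P)\to1$. Moreover every $P_n$ is full. Otherwise, by stationarity, the increments of $W$ would satisfy a linear recurrence and so span a finite-dimensional space. They have a common positive scale, so a subsequence of them would converge in probability. This is impossible, because by mixing distant increments are asymptotically independent.

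By Baire's theorem, $\bigcap_hO_h$ contains an ergodic law. The corresponding process is the required $Z$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
For a nonempty set $A\subset(0,2)$ the following are equivalent.
\begin{description}
\item[(i)] There is an algorithm, not given $\kappa$, that is asymptotically consistent offline and online on all tangent-separated datasets with stability indexes in $A$.
\item[(ii)] For some $H\in(0,1)$ there is a consistent test of equality in law, based on two independent paths, for nonzero symmetric stable $H$-sssi processes with ergodic increments and stability indexes in $A$.
\item[(iii)] No point of $A$ is the limit of a strictly decreasing sequence in $A$.
\end{description}
For compact $A$, these hold if and only if $A$ is well-ordered.
\end{thm}
\begin{proof}
Theorem~\ref{thm:consistent} shows that (iii) implies (i), and (ii) is a special case of (i). If (iii) fails, Theorem~\ref{thm:impossible} with $N=2$ contradicts (ii). A compact set contains the limit of each of its decreasing sequences, which gives the last statement.
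\end{proof}

\section{Applications}
\label{sec:examples}

\subsection{Clustering Linear Multifractional Stable Motions}

Let $\mathcal M_\alpha$ be a symmetric $\alpha$-stable random measure on $\R$ with Lebesgue control measure. Let $H:[0,1]\to(0,1)$ be H\"older continuous with exponent larger than $\max H$. The LMSM
$$
Z_t=\int_\R\Big((t-x)_+^{H(t)-1/\alpha}-(-x)_+^{H(t)-1/\alpha}\Big)\mathcal M_\alpha(\mathrm dx)
$$
is stochastically continuous, and its tangent process at $t$ is the linear fractional stable motion with index $H(t)$ \citep{StoevTaqqu04,FLV09}. The increments of the latter form a stable moving average, so they are mixing. Thus Assumption $(\mathcal S)$ holds. The law of $Z$ is determined by $(\alpha,H(\bullet))$, and distinct continuous functions differ on an interval. So every dataset of such processes is index-separated, and Theorem~\ref{thm:consistent}(i) gives the following.

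\begin{cor}
Algorithm~\ref{algo} with $\widehat d_0$ consistently clusters independent LMSM paths by law, with no knowledge of the number of clusters, the stability indexes or the Hurst functions.
\end{cor}

This includes the range $H(\bullet)<1/\alpha$, in which the paths are unbounded on every interval.

\subsection{Clustering Stationary Stable Sequences}

The criterion also applies in the original setting of \cite{Ryabko10a}, where one observes the first $n$ terms of each sequence.

\begin{cor}\label{cor:stationary}
Independent, nonzero, stationary ergodic symmetric stable sequences with indexes in a nonempty set $A\subset(0,2)$ can be consistently clustered by law, with $\kappa$ unknown, if and only if $A$ is right-isolated.
\end{cor}
\begin{proof}
For sufficiency, use the observations as the $\Delta_i$, with the single window $\{1,\ldots,n\}$. The ergodic theorem and (F4) replace Proposition~\ref{prop:ergodic}, and no normalization is needed. Two distinct symmetric stable laws differ in their indexes or in their finite-dimensional L\'evy measures. So the proofs of Proposition~\ref{prop:null} and of Cases 2 and 3 of Proposition~\ref{prop:alternative} apply.

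For necessity, note that the rescaled increments $(n^H\Delta_i)_{i\le n}$ of an $H$-sssi process have the law of its first $n$ unit increments. A consistent algorithm for sequences would therefore give statement (ii) of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and Future Prospects}
\label{sec:conclusion}

For locally asymptotically self-similar stable processes, whether the number of clusters can be learned depends on what distinguishes the clusters.
\begin{description}
\item[(1)] Differences in the stability index or the Hurst function can always be detected, without spurious clusters appearing in the limit.
\item[(2)] The same is true of arbitrary differences between tangent processes exactly when the set of possible stability indexes is right-isolated. Knowing the index exactly is enough, and knowing it to any positive precision is not.
\end{description}
Some questions remain.
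\begin{description}
\item[(1)] Our constants are conservative and the levels (\ref{Rj}) are very large. The results establish what is possible, and we make no claim about performance at moderate sample sizes. Sharp constants in Proposition~\ref{prop:difference} would be a first step towards a practical method.
\item[(2)] Our proofs use the independence of the paths and the equality of laws within a cluster. Dependent paths, such as those of co-moving markets, are not covered.
\item[(3)] Consistency here is in probability. We do not know whether almost sure consistency is possible for stationary stable sequences with a known index.
\end{description}

\end{document}
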